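# Launch Thresholds and Entry Limits in the Spatial Diffusion of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-sided market of electric vehicles (EVs) and charging stations introduced by Yu, Li and Tong is placed on a map and played repeatedly. Consumers have logit station preferences, quadratic travel costs, and a positive log-concave distribution function of vehicle preferences. Stations are small and separately owned, have partly sunk costs, and open on the basis of current profit. Local conditions vary slowly on the scale of a charging trip.

It is shown that the launch of this market has a sharp threshold. Consider a compact, path-connected region where the best benefit–cost ratio of a charging network exceeds $e=2.718\ldots$. One pilot and a suitable cap on station density make private stations fill the region at linear speed, and the pilot stays bounded as the region is scaled up. Where the ratio is below $e$, the number of stations is at most proportional to the number opened with public assistance. The cap cannot be dropped. In a uniform market with a critical mass and a ratio slightly above $e$, free entry at the most profitable locations multiplies any pilot by at most a constant.

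## 1. Introduction

Consumers buy EVs when they can charge them, and investors build stations when there are EVs to serve. Yu, Li and Tong (2015) model this dependence as a sequential game. They find a critical station density below which the launch fails, show that a monopolist underinvests, and leave a multi-stage model to future work. Zhou and Li (2018) estimate that more than half of U.S. metropolitan areas face such a critical mass.

In these models a station is equally available to every consumer in the market. The critical mass is then a density, and the cost of reaching it grows in proportion to the territory. Real drivers use nearby stations. A dense cluster may make a station on its edge profitable, and that station may support the next. If this chain continues, a country can be launched for the price of a town. It may also break, because each new station takes customers from its neighbors. This paper determines when a planner can keep it going.

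### 1.1 Summary of results

We keep the consumer model of Yu et al., with any positive log-concave distribution function of vehicle preferences, and add a quadratic travel cost. Population, tastes, home charging and building costs may vary slowly in space. The single investor is replaced by small owners who compete in prices and respond to current profit.

The main technical result is an exact worst-case bound on the demand at the edge of a built-up area (Theorem 1). It holds for every arrangement of rival stations that respects a density cap, and it follows from the Gaussian isoperimetric inequality.

The launch threshold turns out to be a benefit–cost ratio of $e$, whatever the strength of the network effect. Above it, a bounded pilot and a fixed cap launch a connected region in any order of entry (Theorem 2). Below it, a fixed fraction of the stations must be assisted, and a belt of such territory stops diffusion (Theorem 3).

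Limiting entry can be what makes diffusion possible. In a uniform market with a critical mass, just above the threshold, entrants who freely take the best locations cannot sustain growth from any pilot (Theorem 4). With the cap, the same market grows to any size.

Finally, adding a permanent payment per unit of charging lets finitely many pilots bring the market arbitrarily close to the first-best surplus (Theorem 5).

### 1.2 Related works and organization

Li et al. (2017) and Zhou and Li (2018) estimate the feedback between EVs and stations. Meunier and Ponssard (2020) study subsidies when it creates several equilibria. Rangan (2026) shows how a large first mover removes a similar trap in housing. In these works each market is described by aggregate quantities.

That local interaction lets a small seed overturn an equilibrium is a known idea (Ellison, 1993; Morris, 2000). Our threshold is an equal-area rule of the kind found for bistable diffusion (Aronson and Weinberger, 1978) and for spatially coupled recursions (Kudekar, Richardson and Urbanke, 2012), which are the closest mathematical precedents. Those systems are monotone: more adoption never discourages adoption. Here stations are substitutes at the densities that matter, and Theorem 4 shows that the equal-area rule fails under free entry. Birkner, Callegaro and Černý (2026) prove linear spreading in other non-monotone models.

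The logit markup is standard (Anderson, de Palma and Thisse, 1992). Mankiw and Whinston (1986) show that business stealing can produce too many firms, whereas in Theorem 4 free entry ends with too few. Our upper bounds use a potential function (Monderer and Shapley, 1996) with exponential weights, as in the study of gradient systems (Risler, 2022).

Sec. 2 describes the game. Sec. 3 treats consumers and Sec. 4 treats investors. Sec. 5 discusses subsidies and other travel costs, and Sec. 6 concludes. The longer proofs are in the Appendix.

## 2. A Spatial Sequential Game Model

### 2.1 Two-sided market structure

Consumers and stations lie in $\mathbb R^2$, and the unit of length is a typical charging trip. The point $x$ has *map coordinate* $z=\ell x$. A set $A$ on the map thus represents the territory $A/\ell$, which is large when $\ell$ is small. The map specifies a population density $w(z)$, an attractiveness of home charging $q_0(z)$, a net disadvantage $\theta(z)$ of the EV that includes its price, and a building cost $F(z)$.

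We write $K(x)=(2\pi)^{-1}e^{-|x|^2/2}$ and $K_2=K*K$. The random vector $Z$ has density $K$, and $\Phi$ is the standard normal distribution function.

### 2.2 The consumer's decision model

Money is measured so that the sensitivity to the charging price is one. Station $i$ is located at $y_i$, has marginal cost $c$, and charges $c+r_i$. A consumer at $x$ has charging utilities
$$U_i=f-\tfrac12|x-y_i|^2-c-r_i+\epsilon_i,\qquad U_0=\ln q_0(\ell x)+\epsilon_0,$$
where option $0$ is home charging and the $\epsilon_i$ are independent type I extreme value variables. Call $m=2\pi e^{f-c-1}$ the *size* of a station. The consumer's *access* to public charging is
$$q(x)=\sum_i m e^{1-r_i}K(x-y_i).$$
As in Yu et al., she buys an EV with probability
$$\eta(z,q)=G\big(\beta\ln(q_0(z)+q)-\theta(z)\big),$$
where $G$ is the distribution function of her relative preference for a gasoline vehicle. An EV owner has unit charging demand and uses station $i$ with probability $P_i=me^{1-r_i}K(x-y_i)/(q_0+q)$.

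### 2.3 The investors' decision model

Each station has its own owner and costs $mF(\ell y_i)$ per period. Its profit is $m\pi_i$, where
$$\pi_i=r_ie^{1-r_i}\int K(x-y_i)\,h(\ell x,q(x))\,dx-F(\ell y_i),\qquad h(z,q)=\frac{w(z)\eta(z,q)}{q_0(z)+q}. \tag{1}$$
The numerator of $h$ is the indirect network effect, and the denominator is business stealing.

### 2.4 The sequential game model

The market starts empty. Stations open or close one at a time, and prices and consumers respond after each move. A planner has two instruments.

- An *assisted opening* opens a station regardless of its profit. A *pilot* consists of the assisted opening of all sites in a disc.
- A *permit scheme* $(O,N)$ caps the station density. Here $O$ is a bounded open set on the map, and $N$ is a Lipschitz function bounded above and away from zero. The plane is cut into strips of height $\sqrt m$, and each strip into rectangular lots $Q$ with $\int_QN(\ell y)\,dy=m$. Each lot that meets $O/\ell$ contains one site, and stations may open only at sites, one per site. The scheme does not change over time.

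Constants $C$ and $O(\cdot)$ may depend on the fixed data of a statement. They never depend on $m$, $\ell$ or the history of play.

## 3. Consumer Decisions

### 3.1 Consumer Decision Model and Assumptions

- **A1.** $\beta>0$, and $G$ is strictly positive and log-concave. The logit and probit models qualify.
- **A2.** The functions $w,q_0,\theta,F$ are bounded and Lipschitz. Both $q_0$ and $F$ are bounded away from zero, and $w\ge0$ is not identically zero.

Since $\ln G$ is concave and nondecreasing, it is Lipschitz on every half-line $[a,\infty)$. Hence $h$ is bounded and Lipschitz in $(z,q)$, and for some constant $\Lambda$,
$$|\partial_qh|\le \Lambda h/(1+q)\quad\text{a.e.}\tag{2}$$
Where $w>0$, the function $\ln h$ is concave in $\ln(q_0+q)$. In particular $h(z,\cdot)$ is *unimodal*: it is first nondecreasing and then nonincreasing.

The consumer surplus from public charging, in money per unit area, has derivative $w\eta$ with respect to $\ln(q_0+q)$. It therefore equals $H(z,q)=\int_0^qh(z,s)\,ds$. Define the Lipschitz function
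$$F^*(z)=\sup_{q>0}H(z,q)/q .$$
A uniform network with $k$ stations per unit area, priced at marginal cost, gives access $ekm$ and costs $kmF$. The *best benefit–cost ratio* at $z$ is thus
$$\sup_k\frac{H(z,ekm)}{kmF(z)}=e\,\frac{F^*(z)}{F(z)} .$$
It exceeds $e$ exactly on the open set $V=\{F<F^*\}$, which we call the *viable region*.

### 3.2 Charging Demand at the Edge of a Network

Fix $z$ and drop it from the notation. Let $\xi(x)\in[0,1]$ be the fraction of the permitted density $N$ that is built at $x$.

**Theorem 1 (Demand at the frontier).** *Assume A1–A2. Let $N>0$, and let $\xi:\mathbb R^2\to[0,1]$ be measurable and equal to one on a closed half-plane containing $y$. Then*
$$\int K(x-y)\,h\big(N\,(K*\xi)(x)\big)\,dx\ \ge\ \min\{H(N)/N,\ h(N)\}.$$
*The first value is attained when $\xi$ is the indicator of a half-plane with $y$ on its boundary. The second is attained when $\xi\equiv1$.*

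So the worst case for a frontier station is that nothing is built beyond it, or that everything is. In the first case it earns exactly the average consumer surplus per station.

The proof uses the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). For every closed set $S$ and $r\ge0$,
$$\Pr(\operatorname{dist}(Z,S)\le r)\ge\Phi\big(\Phi^{-1}(\Pr(Z\in S))+r\big).$$
The Lipschitz bound in the next lemma is also known (Bakry and Ledoux, 1996).

**Lemma 1.** *Let $\xi:\mathbb R^2\to[0,1]$ be neither a.e. $0$ nor a.e. $1$. Put $u=\Phi^{-1}(K*\xi)$ and $J(t)=\Pr(u(y+Z)\le t)$. Then $u$ is 1-Lipschitz, and*
$$J(t+r)\ge\Phi\big(\Phi^{-1}(J(t))+r\big)\quad\text{for } r\ge0. \tag{3}$$

*Proof.* Fix $x$ and a unit vector $\omega$, and let $t=u(x)$. Pointwise,
$$\big(\xi(x+Z)-\mathbf 1\{Z\cdot\omega>-t\}\big)(Z\cdot\omega+t)\le0 .$$
The first factor has mean zero. Taking expectations gives
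$$\partial_\omega(K*\xi)(x)=\mathbb E[\xi(x+Z)\,Z\cdot\omega]\le\Phi'(t),$$
so $|\nabla u|\le1$. The $r$-neighborhood of $\{u\le t\}$ therefore lies in $\{u\le t+r\}$, and isoperimetry gives (3). ∎

*Proof of Theorem 1.* The case $\xi=1$ a.e. is trivial, so assume that Lemma 1 applies. For some unit vector $\omega$ we have $\xi=1$ on $\{(x-y)\cdot\omega\ge0\}$. Then $u(y+Z)\ge Z\cdot\omega$, so $J(t)\le\Phi(t)$.

If $J(t)>0$, write $J(t)=\Phi(t-a)$ with $a\ge0$. By (3) and the log-concavity of $\Phi$,
$$\frac{J(t+r)}{\Phi(t+r)}\ge\frac{\Phi(t+r-a)}{\Phi(t+r)}\ge\frac{\Phi(t-a)}{\Phi(t)}=\frac{J(t)}{\Phi(t)} .$$
Let $X=(K*\xi)(y+Z)$. We have shown that $\Pr(X\le s)/s$ is nondecreasing on $(0,1]$. It is right-continuous and equals one at $s=1$, so it is the distribution function of some $Y\in[0,1]$. Hence $X$ has the law of $\max\{W,Y\}$, where $W$ is uniform on $[0,1]$ and independent of $Y$.

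The integral in the theorem is therefore $\mathbb E\psi(Y)$, where
$$\psi(a)=a\,h(Na)+\int_a^1h(Ns)\,ds .$$
Since $\psi'(a)=aNh'(Na)$ a.e., $\psi$ is unimodal. Its minimum on $[0,1]$ is either $\psi(0)=H(N)/N$ or $\psi(1)=h(N)$. The two equality cases have $Y=0$ and $Y=1$. ∎

## 4. Investor Decisions

### 4.1 Investor Decision Model and Assumptions

- **B1.** Each markup $r_i\ge0$ is a best response to some belief about the other markups. This includes every pure or mixed Nash equilibrium. An owner evaluates $\pi_i$ at such markups, with the other stations as they currently stand and his own station open.
- **B2.** An unassisted opening requires $\pi_i\ge0$. A closing requires $\pi_i\le-\kappa$, where the fixed number $\kappa>0$ reflects sunk costs.
- **B3.** Under a permit scheme, time is divided into rounds. In each round every site owner moves at least once, in any order, and opens a vacant site if $\pi_i>0$.

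Assumptions A1–A2 and B1–B3 are in force throughout this section.

### 4.2 Charging Price

For a finite collection $\mathcal C$ of open stations, let
$$q_{\mathcal C}(x)=m\sum_{j\in\mathcal C}K(x-y_j),\qquad D_{\mathcal C}(y)=\int K(x-y)\,h(\ell x,q_{\mathcal C}(x))\,dx .$$

**Lemma 2 (Charging price).** *For small $m$, every markup is $1+O(m)$. Whether or not $i\in\mathcal C$,*
$$\pi_i=D_{\mathcal C}(y_i)-F(\ell y_i)+O(m).$$

*Proof.* By (2), under any belief, the logarithm of the expected integral in (1) is $\Lambda m$-Lipschitz in $r_i\ge0$. The logarithm of $re^{1-r}$ has derivative $1/r-1$. A best response therefore satisfies $|1/r_i-1|\le\Lambda m$.

The true access is then $(1+O(m))q_{\mathcal C}+O(m)$. By (2), replacing it with $q_{\mathcal C}$ changes $h$ by $O(m)$. ∎

### 4.3 Diffusion of Charging Stations

Call a cap $N$ *admissible* at $z$ if
$$F(z)<\min\{H(z,N(z))/N(z),\ h(z,N(z))\}.\tag{4}$$
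For $z\in V$, let $q^*(z)$ be the largest root of $h(z,q)=F(z)$. This is the zero-profit access of a mature market. By the concavity noted after (2), $h-F$ changes sign strictly at $q^*$. It follows that $q^*$ is continuous on $V$ and maximizes $H-Fq$, and that the admissible values form a nonempty open interval ending at $q^*(z)$.

Every compact subset of $V$ therefore has an admissible Lipschitz cap, which can be taken as close to $q^*$ as we wish.

**Theorem 2 (Launch).** *Let $(O,N)$ be a permit scheme that is admissible on a compact set $A\subset O$. There are $R,v,m_0,\ell_0>0$ such that the following holds for all $m\le m_0$ and $\ell\le\ell_0$.*

*Suppose a pilot opens the sites within distance $R$ of $z_0/\ell$, where $z_0\in A$. Let $z$ be joined to $z_0$ by a path of length $s$ in $A$. After $\lceil s/(v\ell)\rceil$ further rounds, all sites within distance $R$ of $z/\ell$ are open, and they remain open and profitable forever.*

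*Proof.* See Appendix A. ∎

The pilot has $O(R^2/m)$ stations however small $\ell$ is, and it needs no support once built. Any compact connected subset of $V$ lies in a connected finite union of closed discs in $V$. Taking that union as $A$, one pilot induces of the order of $1/(m\ell^2)$ private stations within $O(1/\ell)$ rounds.

Rounds serve only to measure speed. In any order of entry, a profitable vacant site exists until all the sites named in the theorem are open.

The converse holds with any permit scheme or with none. Let $M$ denote the number of assisted openings made so far.

**Theorem 3 (Limits of diffusion).**

1. *Let $S$ be compact, with $F>F^*$ on $S$. There are $C,m_0>0$ such that, for each $m\le m_0$ and all sufficiently small $\ell$, the number of open stations in $S/\ell$ never exceeds $CM$.*
2. *Let $U$ be bounded and open, with $F>F^*$ on $\partial U$ and $h(\cdot,0)<F$ on $\overline U$. Fix $d>0$. Suppose that $M\le\ell^{-3}$ and that all assisted openings are at map distance at least $d$ from $U$. For all sufficiently small $m$ and $\ell$, no station ever opens in $U/\ell$.*

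*Proof.* See Appendix B. ∎

The condition $h(\cdot,0)<F$ says that an isolated station loses money. A viable area with this property, enclosed by a belt whose ratio is below $e$, needs a pilot of its own.

### 4.4 Free Entry

An admissible cap can permit almost the whole mature network, so one might expect that removing it does no harm. By *free entry* we mean that any number of stations may open anywhere, and that each unassisted entrant takes a location that maximizes $\pi_i$ to within $m$.

**Theorem 4 (Free entry stops the launch).** *Let $w,q_0,\theta,F$ be constant, and suppose $h(0)<F^*$. There are $\varepsilon,C>0$, depending only on $h$ and $\kappa$, with the following property. If $F^*-\varepsilon<F<F^*$ and $m\le\varepsilon$, then under free entry the number of open stations never exceeds $CM$.*

*Proof.* See Appendix C. ∎

In the logit model, $h(0)<F^*$ is equivalent to $\beta(1-\eta(0))>1$. The markets in Theorem 4 are viable. For small $m$, Theorem 2 launches them over arbitrarily large territories from one fixed pilot.

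The difference comes from an accounting constraint. Entry profits add up, approximately, to consumer surplus minus building cost. Near the threshold this leaves very little per station. But any area that is almost fully built offers a profit bounded away from zero, and free entrants accept nothing less than the best available profit. A large network cannot pay them all.

### 4.5 Social welfare optimization

Total surplus is consumer surplus plus profits, less public payments.

**Theorem 5 (Social welfare).** *Let $w$ have bounded support, and let the planner permanently pay stations one unit of money per unit of charging. For every $\delta>0$ there are a permit scheme and finitely many pilots, with number and radius independent of $m$ and $\ell$, such that the following holds. For small $m$ and $\ell$, after $O(1/\ell)$ rounds, total surplus is within $\delta\ell^{-2}$ of its supremum over all station networks and all prices.*

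*Proof.* See Appendix D. ∎

## 5. Discussions

### 5.1 Effects of subsidy

A network is worth building when its benefit–cost ratio exceeds one, but a bounded pilot needs a ratio of $e$. This gives a dynamic and quantitative form of the underinvestment found by Yu et al. A permanent subsidy of a fraction $\sigma$ of station costs moves the threshold to $e(1-\sigma)$. The two thresholds coincide at $\sigma=1-1/e\approx63\%$, for every map and preference distribution satisfying A1–A2.

For an example, take the logit model with $\beta=2$, $w=1$, $\theta=0$ and $q_0\to0$. Then $h(q)=q/(1+q^2)$ and $F^*\approx0.402$. A network is worth building for $F<eF^*\approx1.09$. A uniform network can cover its costs for $F\le0.5$. The threshold for growing one from a bounded pilot is $F^*$.

### 5.2 Other travel costs

Theorem 1 relies on the Gaussian kernel, but other kernels lose at most a factor of two in the best frontier bound. Let $K$ be any even probability density and $\eta$ any nondecreasing adoption curve. The half-plane alone contributes a uniformly distributed amount to $X$, and $X\le1$. The frontier demand is thus at least
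$$\frac{E(N)}{N(q_0+N)},\qquad\text{where } E(N)=w\int_0^N\eta(s)\,ds .$$
If $F^\flat$ is the supremum of this bound over $N$, integration by parts gives
$$H(q)=\frac{E(q)}{q_0+q}+\int_0^q\frac{E(s)}{(q_0+s)^2}\,ds\le2F^\flat q .$$
Hence $F^\flat\ge F^*/2$. We do not know the exact launch threshold for linear travel costs.

## 6. Conclusion

In this spatial model, the critical mass of the EV market is a local quantity. Above a benefit–cost ratio of $e$, a pilot and a density cap replace assistance across a whole connected territory. Below that ratio, assistance must grow in proportion to the network. Just above it, in a uniform market with a critical mass, free entry prevents the launch.

The model assumes small identical stations, owners who respond to current profit, and consumers who adjust at once. It excludes preference distributions that vanish, such as the uniform one. The boundary case $F=F^*$ and the exact threshold under free entry remain open.

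## Appendix A. Proof of Theorem 2

Let $\gamma>0$ be the minimum over $A$ of the gap in (4). Let $\tau=O(\sqrt m)$ bound the diameters of the lots. Take $R\ge2$ and $v,\tau\le1$. Take $\ell$ so small that the closed disc $B(z/\ell,R)$ lies in $O/\ell$ for every $z\in A$. Call $z\in A$ *secured* if all sites in this disc are open.

**Lemma 3.** *If $z$ is secured, every site in $B(z/\ell,R+v)$, open or not, has*
$$\pi_i\ge\gamma-C\big(1/R+v+\sqrt m+R\ell\big),$$
*where $C$ does not depend on $R$ or $v$.*

*Proof.* Let $\xi$ be the indicator of the occupied lots. It equals one on $B'=B(z/\ell,R-\tau)$. Fix $y\in B'$.

Spread the mass $m$ of each station over its lot, with density $N(\ell\,\cdot)$. This changes $q_{\mathcal C}$ by at most
$$\sup N\int\sup_{|u|\le\tau}|K(x+u)-K(x)|\,dx\le C\tau .$$
Both $N$ and $h$ are Lipschitz, and $|\ell y-z|\le R\ell$. Freezing them at $z$ therefore gives
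$$D_{\mathcal C}(y)\ge\int K(x-y)\,h\big(z,N(z)(K*\xi)(x)\big)\,dx-C(\tau+R\ell).\tag{5}$$

Let $\omega$ be a unit vector pointing from $y$ toward the center of $B'$, chosen arbitrarily if $y$ is the center. Put $a=(R-\tau)/2$. Then $B(y+a\omega,a)\subset B'$. Let $\xi^+$ be the maximum of $\xi$ and the indicator of $\{(x-y)\cdot\omega\ge0\}$.

The difference $\xi^+-\xi$ vanishes at $y+u$ unless $0\le u\cdot\omega<|u|^2/(2a)$. On the circle $|u|=r$, such points make up a fraction $\pi^{-1}\arcsin\min\{1,r/(2a)\}\le r/(4a)$. Hence $K_2*(\xi^+-\xi)(y)\le C/R$.

Since $h$ is Lipschitz, replacing $\xi$ with $\xi^+$ changes the integral in (5) by at most $C/R$. Theorem 1 applies to $\xi^+$ and gives
$$D_{\mathcal C}(y)\ge F(z)+\gamma-C(1/R+\tau+R\ell).$$
Finally, $D_{\mathcal C}$ is $(\sup h)$-Lipschitz, and every site in $B(z/\ell,R+v)$ is within $v+\tau$ of $B'$. Lemma 2 and the Lipschitz bound on $F$ complete the proof. ∎

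Choose $R$ large and $v$ small, and then $m_0$ and $\ell_0$ small, so that the bound in Lemma 3 is at least $\gamma/2$. By B2, no station in a secured disc can be the first of that disc to close. A secured point therefore stays secured.

By B3, one round later all sites in $B(z/\ell,R+v)$ are open. Every point of $A$ within $v\ell$ of $z$ is then secured. Induction along the path proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Let $0<\chi\le1$ be a weight such that $\ln\chi$ is $\lambda$-Lipschitz, with $0\le\lambda\le1$. Write $\chi_i=\chi(y_i)$ and define
$$\Psi_\chi(\mathcal C)=\int\chi(x)H(\ell x,q_{\mathcal C}(x))\,dx-m\sum_{i\in\mathcal C}\chi_iF(\ell y_i).$$

**Lemma 4.** *Opening station $i$ changes $\Psi_\chi$ by $m\chi_i(\pi_i+O(\lambda+m))$, and this change is at least $-m\chi_i\sup F$. Closing it changes $\Psi_\chi$ by $-m\chi_i(\pi_i+O(\lambda+m))$.*

*Proof.* Since $|\chi(x)/\chi(y)-1|\le\lambda e^{|x-y|}$, we have
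$$\int K(x-y)\,|\chi(x)-\chi(y)|\,dx\le C\lambda\chi(y).\tag{6}$$
An opening raises $H$ at $x$ by $mK(x-y_i)\,[h(\ell x,q_{\mathcal C})+O(m)]$, which is nonnegative. Integrate against $\chi$, and apply (6) and Lemma 2. A closing reverses an opening. ∎

Let $S$ be nonempty and compact, with $F>F^*$ on $S$. Choose $\gamma,d_0>0$ such that $2\gamma<\inf F$ and $F^*\le F-2\gamma$ within distance $d_0$ of $S$. As $H$ grows at most logarithmically in $q$,
$$H(z,q)\le(F(z)-2\gamma)q+C\,\mathbf 1\{\operatorname{dist}(z,S)>d_0\}.$$
Take $\chi(x)=\exp(-\lambda\operatorname{dist}(x,S/\ell))$ with $\lambda>0$. By (6) and the Lipschitz bound on $F$,
$$\Psi_\chi(\mathcal C)\le-\big(2\gamma-C(\lambda+\ell)\big)\,m\sum_{i\in\mathcal C}\chi_i+\mathcal E(\ell),$$
where
$$\mathcal E(\ell)=C\ell^{-2}\int_{\operatorname{dist}(z,S)>d_0}e^{-\lambda\operatorname{dist}(z,S)/\ell}\,dz .$$
For fixed $\lambda$, $\mathcal E(\ell)\to0$ as $\ell\to0$.

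Let $\zeta=C(\lambda+m)$ bound the error in Lemma 4, and suppose $\zeta\le\kappa/2$. An unassisted opening adds at least $-\zeta m\chi_i$ to $\Psi_\chi$. A closing adds at least $\zeta m\chi_i$. Pair each closing with the opening of the same station, and let $\mathcal P$ list the assisted openings. Then
$$\Psi_\chi(\mathcal C)\ge-\zeta m\sum_{i\in\mathcal C}\chi_i-m\sup F\sum_{i\in\mathcal P}\chi_i .$$
Fix $\lambda$ small. For small $m$ and $\ell$, the two bounds give, at all times,
$$\gamma m\sum_{i\in\mathcal C}\chi_i\le m\sup F\sum_{i\in\mathcal P}\chi_i+\mathcal E(\ell).\tag{7}$$

*Part 1.* Take $\ell$ so small that $\mathcal E(\ell)<\gamma m$. Since $\chi=1$ on $S/\ell$, the number of stations there is less than $M\sup F/\gamma+1$. It is an integer, so it is at most $\lceil\sup F/\gamma\rceil M$.

*Part 2.* Take $S=\partial U$. The right side of (7) is at most $C\ell^{-3}e^{-\lambda d/\ell}+\mathcal E(\ell)$, which tends to zero.

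Suppose a first opening in $U/\ell$ occurs at $y$. It is unassisted. Every open station $j$ lies outside $U/\ell$, so $|y-y_j|\ge\operatorname{dist}(y_j,S/\ell)$ and $K_2(y-y_j)\le C\chi_j$. By (7), $(K*q_{\mathcal C})(y)=o(1)$ as $\ell\to0$. Hence $D_{\mathcal C}(y)\le h(\ell y,0)+o(1)$.

The function $F-h(\cdot,0)$ has a positive minimum on $\overline U$. By Lemma 2 the entrant makes a loss when $m$ and $\ell$ are small, contrary to B2. ∎

## Appendix C. Proof of Theorem 4

Since $h(0)<F^*$, the ratio $H(q)/q$ attains its maximum at some $q^\circ\in(0,\infty)$, and $h(q^\circ)=F^*$. The mean of $h$ on $[0,q^\circ]$ is $F^*$, so $h>F^*$ somewhere in that interval. By the concavity of $\ln h$ in $\ln(q_0+q)$, we have $h>F^*$ on an open interval ending at $q^\circ$, and $h<F^*$ beyond $q^\circ$. In particular $q^\circ$ is unique.

The function $L(q)=F^*q-H(q)$ is thus nonnegative and vanishes only at $0$ and $q^\circ$. The ratio $L(q)/q$ has positive limits at $0$ and at $\infty$, so
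$$q\le CL(q)\quad\text{whenever } |q-q^\circ|\ge q^\circ/2.\tag{8}$$

We first show that an almost complete network offers a definite profit.

**Lemma 5.** *There are $\delta\in(0,1/2)$ and $\varepsilon_1>0$ such that every measurable $\xi:\mathbb R^2\to[0,1]$ with $(K*\xi)(0)\in[1-2\delta,1-\delta]$ satisfies*
$$\int K(x)\,h\big(q^\circ (K*\xi)(x)\big)\,dx\ge F^*+\varepsilon_1 .$$

*Proof.* Use the notation of Lemma 1 with $y=0$, and put $g(t)=h(q^\circ\Phi(t))-F^*\ge-F^*$. Choose $t_0$ with $g>0$ on $[t_0,\infty)$. Let $g_0>0$ be the minimum of $g$ on $[t_0,t_0+1]$. Then
$$\mathbb E\,g(u(Z))\ge g_0J(t_0+1)-(F^*+g_0)J(t_0)+\mathbb E\big[g(u(Z));\,u(Z)>t_0+1\big].$$
As $a\to-\infty$, $\Phi(a+1)/\Phi(a)\to\infty$. By (3), the first two terms have a nonnegative sum once $J(t_0)$ is small enough.

The Lipschitz bound gives $J(t_0)\le\Pr(|Z|\ge\Phi^{-1}(1-2\delta)-t_0)$. Fix $\delta$ so that this is small enough and $\Phi^{-1}(1-2\delta)>t_0+2$. On the event $|Z|\le1$, the value $u(Z)$ then lies in a fixed compact subset of $(t_0+1,\infty)$. The last term is therefore bounded below by a positive constant. ∎

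Stop the game after any number $T$ of moves. Let $n_t$ be the measure with mass $m$ at each station open after move $t$. Let $\alpha$ have mass $m$ at each assisted opening, and $\nu$ mass $m$ at each closing. Let $\mu$ have mass $m\pi_i\ge0$ at each unassisted opening. Write $|\cdot|$ for total mass, and define
$$b=K*L(K*n_T)+K_2*(\mu+\nu+\alpha).$$

Apply Lemma 4 with $\chi\equiv1$. Its error terms do not depend on $F$, and the openings have total mass $|n_T|+|\nu|$. We obtain
$$(F^*-F)|n_T|-\int L(K*n_T)=\Psi_1\ge|\mu|+\kappa|\nu|-F^*|\alpha|-Cm(|n_T|+2|\nu|).$$
For small $m$ this yields
$$\int b\le C\big[(F^*-F+m)|n_T|+|\alpha|\big].\tag{9}$$

**Lemma 6.** *There is $\varepsilon_2>0$ such that, if $F^*-\varepsilon_2<F<F^*$ and $m\le\varepsilon_2$, then $b(x)\ge\varepsilon_2$ wherever $(K*n_T)(x)\ge q^\circ/2$.*

*Proof.* Suppose not. After translations, there is a sequence of stopped games with $F\uparrow F^*$, $m\to0$, $b(0)\to0$ and $(K*n_T)(0)\ge q^\circ/2$.

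*Step 1: the final network becomes uniform.* By (8), $\int K_2\,dn_T=\int K\cdot(K*n_T)$ is bounded. Also $\int K_2\,d\nu\to0$. Pass to a subsequence along which $K_2n_T$ converges to a measure $K_2n_\infty$ against continuous functions vanishing at infinity. Then $K_2(n_T+\nu)$ has the same limit.

For each $x$, the function $K(x-\cdot)/K_2$ vanishes at infinity. Hence $K*n_T\to K*n_\infty$ pointwise. By Fatou's lemma, $\int K\cdot L(K*n_\infty)=0$. The continuous function $K*n_\infty$ thus takes only the values $0$ and $q^\circ$. It is positive at the origin, so it is identically $q^\circ$.

Now $e^{|x|^2/2}(K*n_\infty)(x)$ is the Laplace transform of the finite measure $Kn_\infty$. By uniqueness of Laplace transforms, $n_\infty$ is $q^\circ$ times Lebesgue measure.

*Step 2: the origin is profitable along the way.* Call a time $t\le T$ *late* if $(K*n_t)(0)$ lies in $I=[(1-2\delta)q^\circ,(1-\delta)q^\circ]$. Choose any late time in each game. Since $n_t\le n_T+\nu$, every subsequential limit of $n_t$, in the sense above, has a density $q^\circ\xi$ with $0\le\xi\le1$.

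Along such a subsequence, $K*n_t\to q^\circ K*\xi$ pointwise. Lemma 5 and bounded convergence give $\liminf D_{\mathcal C}(0)\ge F^*+\varepsilon_1$ at the chosen times. An entrant can always choose the origin. So, far enough along the sequence, every unassisted opening made from a late time has $\pi_i\ge\varepsilon_1/2$.

*Step 3: contradiction.* The quantity $(K*n_t)(0)$ starts at zero, ends near $q^\circ$, and moves in steps of at most $m$. It must cross $I$, so the openings made from late times raise it by at least $\delta q^\circ-m$ in total.

Since $K\le2K_2$, assisted openings account for at most $2b(0)$ of this rise. Therefore
$$2b(0)\ge(K*\mu)(0)\ge\tfrac12\varepsilon_1\big(\delta q^\circ-m-2b(0)\big),$$
which contradicts $b(0)\to0$. ∎

By (8), Lemma 6 and (9),
$$|n_T|=\int K*n_T\le C\int L(K*n_T)+\tfrac32q^\circ\operatorname{area}\{K*n_T\ge q^\circ/2\}\le C'\big[(F^*-F+m)|n_T|+|\alpha|\big].$$
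Choose $\varepsilon\le\varepsilon_2$ small enough that (9) holds and $2C'\varepsilon\le1/2$. Then $|n_T|\le2C'|\alpha|=2C'mM$. ∎

## Appendix D. Proof of Theorem 5

The payment lowers each owner's marginal cost by one. This replaces $(m,F)$ with $(em,F/e)$, and from now on $m,F,V,q^*$ refer to the new values. A unit markup now means pricing at true marginal cost. Let $t_j=r_j-1$ be the true margin. Total surplus is
$$\int\Big[H(\ell x,q)+w\eta\sum_jP_jt_j\Big]dx-m\sum_jF(\ell y_j).$$

*Upper bound.* Let $P_0$ be the probability of home charging. For arbitrary real margins, Jensen's inequality gives
$$\frac{q_0+q_{\mathcal C}}{q_0+q}=P_0+\sum_jP_je^{t_j}\ge\exp\sum_jP_jt_j .$$
The function $H$ is convex in $\ln(q_0+q)$, with slope $w\eta$. The integrand is therefore at most $H(\ell x,q_{\mathcal C})$, and total surplus is at most $\Psi_1(\mathcal C)$.

Put $\Gamma(z)=\max_{q\ge0}[H(z,q)-F(z)q]$. It is positive exactly on the bounded open set $V$. Since $F$ is Lipschitz,
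$$\Psi_1(\mathcal C)\le\int\big[H(\ell x,q_{\mathcal C})-(F(\ell x)-C\ell)\,q_{\mathcal C}\big]dx\le\ell^{-2}\Big(\int\Gamma+O(\ell)\Big).$$
The last step uses the bounded support of $w$ and the fact that the maximizing values of $q$ are uniformly bounded.

*Lower bound.* If $V$ is empty, issue no permits. Otherwise make three choices:

- a finite union $A\subset V$ of closed discs with $\int_{V\setminus A}\Gamma<\delta/4$;
- a cap $N$, admissible on $A$, so close to $q^*$ that $\int_A[\Gamma-H(z,N)+FN]<\delta/4$;
- a bounded open set $O\supset A$ with $\int_{\overline O\setminus A}FN<\delta/4$.

Place one pilot in each disc. By Theorem 2, after $O(1/\ell)$ rounds every lot meeting $A/\ell$ is permanently occupied. As $m,\ell\to0$, we then have $q_{\mathcal C}(z/\ell)\to N(z)$ at every interior point $z$ of $A$. The total building cost is at most $\ell^{-2}(\int_{\overline O}FN+o(1))$. Since $H\ge0$, Fatou's lemma gives
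$$\liminf\ \ell^2\Psi_1(\mathcal C)\ge\int\Gamma-\tfrac34\delta .$$
By Lemma 2, $t_j=O(m)$. Total surplus therefore differs from $\Psi_1(\mathcal C)$ by $O(m)\int q_{\mathcal C}=O(m\ell^{-2})$. Comparison with the upper bound completes the proof. ∎
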